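\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\C}{\mathbb{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\mcB}{\mathcal{B}}
\newcommand{\mcK}{\mathcal{K}}
\newcommand{\mcP}{\mathcal{P}}
\newcommand{\mcS}{\mathcal{S}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Arg}{Arg}

\title{Sharp limits on the regularization gained by inertia in explicit Dirac--Frenkel schemes for stiff linear problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Raviola and Peherstorfer showed, under hypotheses on the computed trajectory, that inertia lets a Dirac--Frenkel scheme with step size $h$ raise its regularization $\eta$ from $h$ to $h^{1/2}$ and keep first-order accuracy. We determine the largest possible gain on stiff linear problems with numerical range in a sector of half-angle $\phi$, for arbitrarily ill-conditioned linear parametrizations that represent the solution by a smooth parameter path. Let the step size be a small fixed fraction of the explicit stability limit. For every $\phi>0$, the proposed scaling then has an exponentially large worst-case error. Among all schemes that anchor the solve at a time-invariant combination of past velocities, first-order accuracy in a discounted mean-square norm is possible exactly when $\eta=O(h^{1/2+\phi/\pi})$. For arbitrary algorithms that combine $1/h$ regularized solves in parameter space, the threshold is $h^{\pi/(2\pi-2\phi)}$, up to a logarithm. In this model, the inertial scheme is optimal for self-adjoint problems, and no algorithm improves on the order of Tikhonov regularization for general dissipative problems.
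\end{abstract}

\section{Introduction}
Consider an evolution problem and a parametrized approximation,
\begin{equation}\label{eq:ode}
  \dot u(t)=F(u(t)),\qquad u(t)\approx\hat u(t)=\Phi(\theta(t)),
\end{equation}
where $\Phi$ maps a parameter space $\Theta$ into a Hilbert space $H$. Dirac--Frenkel schemes, such as Neural Galerkin schemes \cite{BPV}, advance $\theta$ by fitting $J(\theta)v$ to $F(\Phi(\theta))$, with $J=D\Phi$. The Jacobian is usually close to singular, and so the fit is regularized with a parameter $\eta$. A larger $\eta$ makes the least-squares problem easier to solve, but it introduces a bias. With Tikhonov regularization \cite{FLLN} this bias is in general of order $\eta$, and an Euler scheme needs $\eta=O(h)$ to be of first order.

Raviola and Peherstorfer \cite{RP} introduced Dirac--Frenkel dynamics with inertia (DFI), in which the penalty $\eta^2\norm{v}^2$ becomes $\eta^2\norm{v-\beta v_k}^2$ and $v_k$ is the previous velocity. In \cite[Section~5.3]{RP} they show that $\eta\asymp h^{1/2}$ and $1-\beta\asymp h$ give an $O(h)$ error if the computed residuals are small and the computed velocities are bounded and slowly varying. This raises two questions. Does the gain survive on stiff problems, where the step size is chosen near the stability limit? And can a better anchor, or a different use of the same solves, gain more?

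We answer both questions in the setting of linear stability theory \cite{Dahlquist,Widlund}. The vector field is linear, and its numerical range lies in a sector of half-angle $\phi$ cut off by a disc of diameter $\Lambda$. The parametrization is linear with an arbitrary Jacobian, and it represents the solution by a path with bounded velocity and acceleration. We take $\eta\le1$ and $1\le\Lambda\le1/(20h)$. Our main result, Theorems~\ref{thm:lower} and~\ref{thm:upper}, is that the smallest worst-case error over all time-invariant anchors, with memory of any length, has order
\begin{equation}\label{eq:law1}
  h+\eta\,h\,\Lambda^{1/2+\phi/\pi}.
\end{equation}
The constants are absolute in a discounted mean-square norm. On the time interval $[0,1]$, our lower bound loses a factor $\log^2(1/h)$ in the second term. DFI itself does worse. For fixed $\phi>0$ and $h\Lambda\asymp1$, it is exponentially unstable when $\beta\to1$, and it gains at most a constant factor over Tikhonov regularization (Proposition~\ref{prop:unstable} and Corollary~\ref{cor:dfi}).

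We then allow any algorithm that forms linear combinations of parameter vectors and calls the regularized solve $N=1/h$ times. For large $\Lambda$, its worst-case error is at least of order
\begin{equation}\label{eq:law2}
  \eta\,h\,\Lambda^{\pi/(2\pi-2\phi)}.
\end{equation}
If $N$ exceeds $\Lambda^{\pi/(2\pi-2\phi)}$ by a logarithmic factor, this is attained up to a logarithm and an $O(h)$ term (Theorems~\ref{thm:krylov} and~\ref{thm:faber}). The exponents in \eqref{eq:law1} and \eqref{eq:law2} agree exactly when $\phi=0$ or $\phi=\pi/2$. At the stability limit, DFI is optimal in the first case and Tikhonov regularization in the second. Our lower bounds apply to every class of nonlinear parametrizations that contains the linear ones. We prove a matching upper bound for nonlinear parametrizations only for $\phi=0$ at the stability limit, under smoothness and approximability assumptions (Proposition~\ref{prop:nonlinear}).

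Apart from \cite{RP}, the closest work is the error analysis of Tikhonov-regularized schemes in \cite{FLLN} and its extension to implicit schemes in \cite{LN}. Anchored solves also occur in the optimizer SPRING \cite{GAL}, which can diverge at $\beta=1$ through motion in the kernel of the Jacobian \cite{WL}. The instability below needs neither a kernel nor $\beta=1$. The conflict between momentum and rotation is known for monotone equations and games \cite{AM,ASMLG}.

Several ideas in the proofs come from elsewhere. Treating an unknown eigenvalue as an uncertain feedback gain gives lower bounds on convergence rates in optimization \cite{MJ,UPS,WCJG}. Here the uncertain gain is a singular value of $J$, and we combine this view with Bode's gain--phase relation. Our optimal anchor adapts Bode's loop of constant phase \cite{Bode} and uses fractional differences \cite{Lubich}. The power of $\Lambda$ in \eqref{eq:law2} is familiar from Krylov approximation of the exponential on wedges \cite{HL}, and products of two complexities occur in decentralized optimization \cite{SBBLM}. What we add is the law \eqref{eq:law1} and the proof that the costs of stiffness and of regularization multiply as in \eqref{eq:law2}.

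\section{Preliminaries and problem formulation}
This section defines the schemes and the problem class, and derives a formula for a single mode. The letters $c$ and $C$ denote positive absolute constants. Throughout, $0<\eta\le1$, $0\le\phi\le\pi/2$, $\Lambda\ge1$, and
\[
  \gamma:=1-\frac{2\phi}{\pi},\qquad \nu:=1+\gamma,\qquad\text{so that}\quad \frac{\nu\pi}{2}=\pi-\phi .
\]
For time stepping we take $h=1/N$ with an integer $N$, put $t_k=kh$, and assume
\[
  \kappa:=h\Lambda\le1/20 .
\]

\subsection{Anchored Dirac--Frenkel schemes}
A \emph{symbol} is a formal power series $m(\zeta)=1+\sum_{j\ge1}m_j\zeta^j$ with real coefficients. They may depend on $h,\eta,\phi,\Lambda$ in any way, and they need not decay. With $\hat u_k=\Phi(\theta_k)$ and $J_k=J(\theta_k)$, the associated scheme is
\begin{equation}\label{eq:scheme}
\begin{aligned}
  v_{k+1}&=\arg\min_{v\in\Theta}\ \norm{J_kv-F(\hat u_k)}^2
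  +\eta^2\Bigl\lVert v+\sum_{j=1}^{k}m_jv_{k+1-j}\Bigr\rVert^2,\\
  \theta_{k+1}&=\theta_k+hv_{k+1}.
\end{aligned}
\end{equation}
Each step takes one solve, and the matrix $J_k^*J_k+\eta^2I$ does not depend on $m$. Tikhonov regularization is $m=1$. DFI started from $v_0=0$, as in the experiments of \cite{RP}, is $m=1-\beta\zeta$. In terms of the parameters $\varepsilon,\tau$ of \cite{RP}, we have $\eta^2=\varepsilon^2+\tau^2/h$ and $1-\beta=\varepsilon^2/\eta^2$.

\subsection{Stiff test problems and worst-case error}
Let
\[
  Z_\phi:=\{-re^{i\psi}:\ \abs{\psi}\le\phi,\ 0\le r\le\cos\psi\}.
\]
This convex set is the intersection of a sector with the disc $\abs{z+\frac12}\le\frac12$. Its points satisfy $\abs z\le1$ and $\abs{1+z}\le1$.

The class $\mcP(\phi,\Lambda)$ consists of the problems with $F(u)=Au$, $\Phi(\theta)=J\theta$ and $u(0)=J\theta_0$, on finite-dimensional real Hilbert spaces, that have the following properties.
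\begin{enumerate}
\item[(i)] The numerical range of the complexification of $A$ lies in $\Lambda Z_\phi$.
\item[(ii)] The solution is $u(t)=J\theta_*(t)$ for a $C^2$ path with $\theta_*(0)=\theta_0$. The norms of $\dot\theta_*$, $\ddot\theta_*$, $\dot u$ and $\ddot u$ are at most $1$ for all $t\ge0$.
\end{enumerate}
No upper or lower bound is placed on the singular values of $J$. By (i), the exact flow and the explicit Euler method in $H$ are stable. The case $\phi=0$ consists of linear gradient flows, and $\phi=\pi/2$ allows upwind discretizations of transport. By (ii), an exact, bounded and slowly varying parameter velocity exists.

We measure the integrated error, either with a discount or on $[0,1]$:
\begin{align*}
  E_\infty(m)&:=\sup_{\mcP(\phi,\Lambda)}\Bigl(h\sum_{k\ge1}e^{-2t_k}\norm{\hat u_k-u(t_k)}^2\Bigr)^{1/2},\\
  E_1(m)&:=\sup_{\mcP(\phi,\Lambda)}\Bigl(h\sum_{k=1}^{N}\norm{\hat u_k-u(t_k)}^2\Bigr)^{1/2}\le e\,E_\infty(m).
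\end{align*}
The second term in \eqref{eq:law1} is denoted by
\[
  \mcB:=\eta h\Lambda^{1/2+\phi/\pi}=\eta\,\bigl(h^\gamma\kappa^{2-\gamma}\bigr)^{1/2}\le\eta .
\]

\subsection{A single mode}
The \emph{mode} $(\sigma,\lambda)$ has $\Theta=H=\C$, viewed as $\mathbb R^2$, with $J=\sigma>0$ and $A=\lambda\in\Lambda Z_\phi$. It belongs to $\mcP(\phi,\Lambda)$ when
\begin{equation}\label{eq:amplitude}
  \abs{\theta_0}\max(1,\sigma)\max(1,\abs\lambda)^2\le1 .
\end{equation}
Put $q=\eta^2/\sigma^2$ and $z=h\lambda$. Write $\theta_k=x_k\theta_0$ and $X(\zeta)=\sum_{k\ge0}x_k\zeta^k$. The series $V=\sum_{k\ge0}(x_{k+1}-x_k)\zeta^k$ satisfies $(1-\zeta)X=1+\zeta V$, and the normal equations of \eqref{eq:scheme} give $(1+qm)V=zX$. With
\[
  L_z:=1-\zeta-z\zeta,\qquad G:=(1-\zeta)m,\qquad D_{q,z}:=L_z+qG,
\]
we obtain the identity of formal power series
\begin{equation}\label{eq:X}
  X=\frac{1+qm}{D_{q,z}}=\frac1{1-\zeta}\Bigl(1+\frac{z\zeta}{D_{q,z}}\Bigr).
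\end{equation}
If $z\ne0$ and $X$ converges on a disc, then $1/D_{q,z}$ is analytic there, and so $m$ continues meromorphically to that disc. If $E_\infty(m)<\infty$, then $X$ converges on $\abs\zeta<e^{-h}$ for every mode.

The first lemma says that accuracy requires $m$ to be small near $\zeta=1$.

\begin{lemma}[Bias on a slow mode]\label{lem:slow}
Let $\ell\ge2$ and $\zeta_0=e^{-\ell h}\ge\frac12$. Take $\lambda=-1$, and suppose that $X$ has radius of convergence greater than $\zeta_0$ and that $1\le q\,m(\zeta_0)<\infty$. Then
\begin{equation}\label{eq:slow}
  h\sum_{k\ge1}\zeta_0^k\,(x_k-e^{-t_k})\ge\frac1{12\ell^2}.
\end{equation}
In particular, if $E_\infty(m)<\infty$ and $\mu\le m(e^{-4h})<\infty$ for some $\mu\in(0,1]$, then $E_\infty(m)\ge\eta\sqrt\mu/192$.
\end{lemma}
\begin{proof}
By \eqref{eq:X} and $0.9h\le1-e^{-h}\le h$, the sum in \eqref{eq:slow} equals
\[
  \frac1{1-\zeta_0+h\zeta_0/(1+qm(\zeta_0))}-\frac1{1-\zeta_0+(1-e^{-h})\zeta_0}
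  \ge\frac{0.4\,h\zeta_0}{(\ell+1)^2h^2}\ge\frac1{12\ell^2h}.
\]
For the last claim, take $\ell=4$, $\sigma=\eta\sqrt\mu$ and $\theta_0=1$. Then apply the Cauchy--Schwarz inequality with $h\sum_{k\ge1}e^{-6t_k}\le1$.
\end{proof}

\section{Instability of DFI on stiff oscillatory modes}
We first show that any positive sector angle destabilizes DFI when $\beta$ is close to one.

\subsection{Exponential growth}
\begin{proposition}[Instability of DFI]\label{prop:unstable}
Let $\phi>0$, $\delta_0=\phi^2h\Lambda/800$ and $0\le1-\beta\le\delta_0$. For $\sigma=\eta\sqrt{\delta_0}$ there is a $\lambda\in\Lambda Z_\phi$ with $\Re\lambda<0$ such that DFI on the mode $(\sigma,\lambda)$ satisfies
\[
  \norm{\hat u_k-u(t_k)}\ge\Bigl(\tfrac13e^{\phi^2\Lambda t_k/1600}-3\Bigr)\norm{u(0)},\qquad k\ge0 .
\]
\end{proposition}
\begin{proof}
The numbers $x_k$ satisfy a second-order recurrence with $x_0=1$, $x_1=1+z/(1+q)$ and characteristic polynomial
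\[
  (\xi-1)\bigl((1+q)\xi-q\beta\bigr)-z\xi .
\]
We prescribe one root and solve for $z$. Put $a=\phi/20$, $\omega=a\kappa/2$ and $s=\omega(a+i)$, so that $\delta_0=a\omega=1/q$. Then $1+s$ is a root if
\[
  z=s\Bigl(1+q\,\frac{s+1-\beta}{1+s}\Bigr)
   =\frac\kappa2\Bigl[a(a+i)+\frac{(a+i)(a'+i)}{1+s}\Bigr],
  \qquad a':=a+\frac{1-\beta}\omega\in[a,2a].
\]
Since $a<0.08$ and $\abs s\le a/20$, the bracket differs from $-1$ by at most $5a=\phi/4<0.4$. Hence $z\in\kappa Z_\phi$ and $\Re z<0$. We take $\lambda=z/h$.

Let $1+s'$ be the other root. The product of the roots is $q\beta/(1+q)\in(0,1)$. Therefore $\abs{1+s'}<1$ and $\Im s'<0$, which gives $\abs{s-s'}\ge\omega\ge\abs s/2$. Evaluating the polynomial at $1$ gives $ss'=-z/(1+q)$. Since $\kappa/(2q)=\omega^2$, it follows that $\abs{s'}\ge\abs s/2$. The initial values yield
\[
  x_k=\frac{s(1+s')^{k+1}-s'(1+s)^{k+1}}{s-s'},
  \qquad\text{so}\qquad \abs{x_k}\ge\tfrac13(1+\delta_0)^k-2 .
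\]
The claim follows from $1+\delta_0\ge e^{\delta_0/2}$ and $\abs{e^{\lambda t_k}}\le1$.
\end{proof}

Consider the scalings $\varepsilon\asymp h$ and $\tau\asymp h^\alpha$ of \cite{RP} with $1/2<\alpha<3/2$. They give $\eta\asymp h^{\alpha-1/2}$ and $1-\beta\to0$. Fix $\phi>0$, and take $h\Lambda=1/20$ and $\theta_0=\Lambda^{-2}$. Then the mode lies in $\mcP(\phi,\Lambda)$, and its error at time $1$ is at least $e^{c\phi^2/h}$ for small $h$. The a posteriori bounds of \cite{RP} remain valid. What fails, uniformly over the class, is the hypothesis that the computed velocities stay bounded.

\begin{corollary}[Lower bound for DFI]\label{cor:dfi}
If $\phi^2\Lambda\ge1600$, then $E_\infty(1-\beta\zeta)\ge c\,\eta\,\phi\sqrt{h\Lambda}$ for every $\beta\in[0,1]$.
\end{corollary}
\begin{proof}
If the error is finite, then $1-\beta>\delta_0$ by Proposition~\ref{prop:unstable}. Lemma~\ref{lem:slow} now applies with $\mu=\delta_0$.
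\end{proof}

\subsection{A Fokker--Planck equation}
The same recurrence arises exactly for a nonlinear parametrization. Identify $\mathbb R^2$ with $\C$, let $\Re\lambda<0$, and consider
\[
  \partial_tu=-\nabla\cdot(u\,\lambda x)+\varsigma^2\abs{\Re\lambda}\,\Delta u\qquad\text{in }L^2(\mathbb R^2).
\]
Let $\Phi(\theta)$ be the Gaussian density with mean $\theta$ and covariance $\varsigma^2I$. Since $\Phi(0)$ is stationary, $F(\Phi(\theta))=J(\theta)[\lambda\theta]$, and the unregularized Dirac--Frenkel dynamics are exact. Moreover, $J(\theta)^*J(\theta)=\sigma^2I$ with $\sigma^2=1/(8\pi\varsigma^4)$. Thus \eqref{eq:scheme} produces the parameters of the mode $(\sigma,\lambda)$, and every $\sigma>0$ occurs. The squared relative error is
\[
  2\Bigl(1-\exp\bigl(-\abs{\theta_k-e^{\lambda t_k}\theta_0}^2/(4\varsigma^2)\bigr)\Bigr).
\]
For the $h$-dependent data described after Proposition~\ref{prop:unstable}, $\varsigma$ grows only polynomially in $1/h$. The relative error of DFI at time $1$ therefore tends to $\sqrt2$.

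\section{A lower bound for every anchor}
We now turn to arbitrary symbols. Stability for all singular values restricts the phase of $G$. This bounds $m$ from below near $\zeta=1$, and Lemma~\ref{lem:slow} turns that bound into an error.

\subsection{Stability bounds the symbol from below}
For $z\in\kappa Z_\phi$, the function $L_z=1-(1+z)\zeta$ has positive real part on the open unit disc.

\begin{lemma}[Gain--phase inequality]\label{lem:phase}
Let $0<r\le e^{-h}$. Let $G$ be meromorphic near the disc $\abs\zeta\le r$, with real Taylor coefficients and $G(0)=1$. Suppose that, for every $z\in\kappa Z_\phi$ with $\abs z\ge h/2$, the function $G/L_z$ omits $(-\infty,0]\cup\{\infty\}$ on this disc. Then
\[
  \frac{G(r^2)}{1-r^2}\ge\mu_0:=\frac{e^{-4}}{32}\,h^\gamma\kappa^{2-\gamma}.
\]
\end{lemma}
\begin{proof}
The function $G$ has no zeros or poles on the disc. Let $f=\log G$ with $f(0)=0$. For every admissible $z$, the function $f$ is the sum of the principal logarithms of $G/L_z$ and $L_z$. Hence
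\begin{equation}\label{eq:phase1}
  \Im f\ge-\pi+\Arg L_z\ge-3\pi/2 .
\end{equation}
We improve this bound at the points of the disc with $y:=\abs{1-\zeta}<\kappa$. Put
\[
  x=\sqrt{y/\kappa},\qquad\psi=\min(\phi,\arccos x),\qquad z=-\kappa xe^{i\psi}.
\]
This $z$ is admissible, because $x\le\cos\psi$ and $\abs z\ge y\ge1-r\ge h/2$. We have $L_z=-z+(1+z)(1-\zeta)$, and the second term has modulus at most $y=x\abs z$. Thus
\[
  \Arg L_z\ge\psi-\arcsin x\ge\phi-2\arcsin x\ge\phi-\pi x,
\]
and \eqref{eq:phase1} gives
\begin{equation}\label{eq:phase2}
  \Im f(\zeta)\ge-\frac{\nu\pi}2-\pi\sqrt{y/\kappa}.
\end{equation}

Now let $y(t)=\abs{1-re^{it}}$. It increases from $y_0=1-r$ to $1+r$ on $[0,\pi]$, and $y'/y=\sum_{j\ge1}r^j\sin jt$. Since $f$ has real coefficients, the orthogonality of the sines gives
\[
  f(r^2)=\frac2\pi\int_0^\pi\Im f(re^{it})\,\frac{y'(t)}{y(t)}\,dt .
\]
If $y_0<\kappa$, we use \eqref{eq:phase2} where $y<\kappa$ and \eqref{eq:phase1} elsewhere. This yields
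\[
  f(r^2)\ge-\nu\log\frac\kappa{y_0}-4-3\log\frac2\kappa,
  \qquad\text{that is,}\qquad
  G(r^2)\ge\frac{e^{-4}}8\,y_0^{\nu}\kappa^{3-\nu}.
\]
If $y_0\ge\kappa$, then \eqref{eq:phase1} gives $G(r^2)\ge(y_0/2)^3$, which implies the same bound. Finally, $1-r^2\le2y_0$ and $y_0\ge h/2$.
\end{proof}

\subsection{Error bound}
\begin{theorem}[Lower bound for anchored schemes]\label{thm:lower}
Let $0<\eta\le1$, $0\le\phi\le\pi/2$ and $1\le\Lambda\le N/20$. Every symbol $m$ satisfies
\[
  E_\infty(m)\ge c\,(h+\mcB),\qquad E_1(m)\ge c\,\Bigl(h+\frac{\mcB}{\log^2N}\Bigr).
\]
\end{theorem}
\begin{proof}
\emph{The term $h$.} Take $\lambda=-1$ and $\theta_0=1/\sigma$, and let $\sigma\to\infty$. Then $\hat u_k\to(1-h)^k$ for each $k$. For $\frac12\le t_k\le1$ we have $e^{-t_k}-(1-h)^k\ge e^{-t_k}(1-e^{-ht_k/2})\ge ch$. Both errors are therefore at least $ch$.

\emph{The discounted error.} Assume that $E_\infty(m)<\infty$. Then $1/D_{q,z}$ is analytic on $\abs\zeta<e^{-h}$ for every $q>0$ and every nonzero $z\in\kappa Z_\phi$. So the meromorphic function $G/L_z$ omits $(-\infty,0)$ there. It equals $1$ at the origin, and by the open mapping theorem it also omits $0$ and $\infty$. Lemma~\ref{lem:phase} with $r=e^{-2h}$ gives $m(e^{-4h})\ge\mu_0$. Lemma~\ref{lem:slow} then gives $E_\infty(m)\ge\eta\sqrt{\mu_0}/192=c\,\mcB$.

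\emph{The error on $[0,1]$.} By the first step we may assume that $N$ is large and that $\eta\ge h$. We may also assume that $E_1(m)\le1$. Consider the pairs
\begin{equation}\label{eq:pairs}
  N^{-3}\le q\le N^3,\qquad z\in\kappa Z_\phi,\quad\abs z\ge h/2 .
\end{equation}
They have $N^{-5/2}\le\sigma\le N^{3/2}$, so $\theta_0=N^{-4}$ satisfies \eqref{eq:amplitude}. It follows that $\abs{x_k}\le1+N^7$ for $k\le N$. Let $W_{q,z}$ be the Taylor polynomial of $1/D_{q,z}$ of degree $N-1$, and let $\norm\cdot_1$ denote the sum of the moduli of the coefficients. These coefficients are $(x_{k+1}-x_k)/z$, so $\norm{W_{q,z}}_1\le N^{10}$.

Put $W_*=W_{1,-\kappa}$, and replace $G$ by the real rational function $1/W_*-L_{-\kappa}$. This leaves $m_1,\dots,m_{N-1}$ unchanged, and hence also $E_1(m)$ and all $W_{q,z}$. For a pair in \eqref{eq:pairs}, define the polynomials
\[
  U=L_z-qL_{-\kappa},\qquad P=W_*D_{q,z}=q+W_*U,\qquad R=W_{q,z}P-W_* .
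\]
Then $\norm U_1\le N^4$, $\norm P_1\le N^{15}$ and $\norm R_1\le N^{26}$. Also, $R=W_*(W_{q,z}D_{q,z}-1)$ is divisible by $\zeta^N$. The identity $q=P(1-W_{q,z}U)+RU$ therefore gives
\[
  N^{-3}\le N^{15}\abs{P(\zeta)}+N^{30}\abs\zeta^N,\qquad\abs\zeta\le1 .
\]
Let $r_1=\exp(-34h\log N)$, so that $1-r_1\ge h$. On $\abs\zeta\le r_1$ we obtain $\abs P\ge N^{-19}$. Thus $1/D_{q,z}=W_*/P$ is analytic and bounded by $N^{29}$ there. By \eqref{eq:X} and Cauchy's estimate,
\begin{equation}\label{eq:tail}
  \abs{x_k}\le N^{31}r_1^{-k}\qquad\text{for all }k\ge0 .
\end{equation}

Because $D_{q,z}$ has no zeros on $\abs\zeta\le r_1$, the function $g=G/L_z$ omits $[-N^3,-N^{-3}]$ there. Hence
\[
  \tilde g=\frac{g+N^{-3}}{1+N^{-3}g}
\]
is analytic, omits $(-\infty,0]$, and has $\tilde g(0)=1$. Its square root has positive real part. On $\abs\zeta\le r_1^2$, the Schwarz lemma gives
\[
  \abs{\tilde g}^{\pm1}\le\Bigl(\frac{1+r_1}{1-r_1}\Bigr)^2\le4N^2<N^3 .
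\]
This excludes the values $g\in[-N^{-3},0]$, $g\le-N^3$ and $g=\infty$. Lemma~\ref{lem:phase} applies with $r=r_1^2$ and gives $m(r_1^4)\ge\mu_0$.

Finally, take $z=-h$, $q=1/\mu_0$ and $\theta_0=1$. This pair satisfies \eqref{eq:pairs} for large $N$. Apply \eqref{eq:slow} with $\zeta_0=r_1^4$ and $\ell=136\log N$. By \eqref{eq:tail}, the terms with $k>N$ contribute at most $2hN^{32}r_1^{3N}\le h$. Therefore
\[
  E_1(m)\ge\sigma h\sum_{k=1}^N\abs{x_k-e^{-t_k}}
  \ge\eta\sqrt{\mu_0}\,\Bigl(\frac1{12\ell^2}-h\Bigr)\ge\frac{c\,\mcB}{\log^2N}.\qedhere
\]
\end{proof}

\section{Anchors that attain the lower bound}
We now show that Theorem~\ref{thm:lower} is sharp. The optimal symbol is
\begin{equation}\label{eq:mstar}
  m_*(\zeta)=(1-\zeta)^\gamma(1-b\zeta)^{2-\gamma},\qquad b:=1-20h\Lambda\in[0,1).
\end{equation}
For $h\Lambda=1/20$ it reduces to $(1-\zeta)^\gamma$. This is DFI with $\beta=1$ when $\phi=0$, and Tikhonov regularization when $\phi=\pi/2$. For intermediate angles the anchor involves all past velocities.

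\subsection{A positivity property}
\begin{lemma}[Positivity]\label{lem:positive}
For $\abs\zeta<1$ and $z\in\kappa Z_\phi$,
\[
  \Re\frac{L_z(\zeta)}{m_*(\zeta)}\ge\alpha(\zeta):=\frac12\Re\frac{1-\zeta}{m_*(\zeta)}>0 .
\]
On the circle $\abs\zeta=\rho:=e^{-h}$,
\begin{equation}\label{eq:alpha}
  \alpha\,\abs{m_*}\ge\frac h4,\qquad \alpha\,\abs{1-\zeta}^2\ge\frac{h^3}{64\,m_*(\rho)}.
\end{equation}
\end{lemma}
\begin{proof}
We first prove that $\Re(L_{2z}/m_*)\ge0$. The case $\phi=0$ follows by letting $\phi\downarrow0$, so assume $\gamma<1$. Then $L_{2z}/m_*$ lies in the Hardy space $H^1$ and is the Poisson integral of its boundary values. By symmetry, it suffices to consider $\zeta=e^{-it}$ with $0<t\le\pi$.

Put $s=\sin(t/2)$, $\chi=(\pi-t)/2$ and $\delta=20\kappa$. Then $1-\zeta=2se^{i\chi}$ and $1-b\zeta=\delta+b(1-\zeta)$. So $\chi'=\Arg(1-b\zeta)$ satisfies
\[
  0\le\chi'\le\chi,\qquad\chi'\le\frac{2s}\delta,\qquad\cos\chi'\ge\frac\delta{\delta+2s}.
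\]
Let $\omega=\gamma\chi+(2-\gamma)\chi'+t/2$, so that $t/2\le\omega\le\pi/2+\chi'$. Write $z=-\kappa re^{-i\psi}$ with $\abs\psi\le\phi$ and $0\le r\le\cos\psi$, and put $\omega'=\omega+t/2+\psi\ge-\pi/2$. Then
\begin{equation}\label{eq:trig}
  \frac{\abs{m_*}}2\,\Re\frac{L_{2z}}{m_*}=s\sin\omega+\kappa r\cos\omega' .
\end{equation}
If $\omega'\le\pi/2$, both terms are nonnegative. Suppose that $\omega'>\pi/2$. From $\gamma\chi+\psi\le\pi/2$ and $t\le\pi s$ we get $\omega'-\pi/2\le2\chi'+t\le8s/\delta$. Hence
\[
  -\cos\omega'\le\min\Bigl(1,\frac{8s}\delta\Bigr)\le\frac{10s}{\delta+2s}.
\]
We also have
\[
  \sin\omega\ge\frac{\delta\cos\psi}{2(\delta+2s)}.
\]
For $\omega\ge\pi/2$ this follows from $\sin\omega\ge\cos\chi'$, and for $\pi/4\le\omega\le\pi/2$ from $\sin\omega\ge\frac12$. For $\omega<\pi/4$ we have $\pi/2-\psi<2\omega$, and so $\cos\psi\le2\sin\omega$. Since $\delta=20\kappa$, the two bounds show that \eqref{eq:trig} is nonnegative.

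The first inequality of the lemma now follows from $2L_z=L_{2z}+(1-\zeta)$. Taking $z=0$ shows that $Q=(1-\zeta)/m_*$ has nonnegative real part. Since $Q(0)=1$, the real part is positive.

Let $\abs\zeta=\rho$. The Schwarz--Pick inequality for $Q$ at the points $\zeta$ and $\bar\zeta$ reads $\abs{\Im Q}/\abs Q\le2\abs{\Im\zeta}/\abs{1-\zeta^2}$. Therefore
\[
  \frac{\Re Q}{\abs Q}\ge\frac{1-\rho^2}{\abs{1-\zeta^2}}\ge\frac{1-\rho}{\abs{1-\zeta}}.
\]
Harnack's inequality at the points $\zeta$ and $\rho$, together with $\abs{1-\rho\zeta}\le(1+\rho)\abs{1-\zeta}$, gives
\[
  \alpha(\zeta)\ge\alpha(\rho)\,\frac{(1-\rho^2)^2}{4\abs{1-\rho\zeta}^2}
  \ge\frac{(1-\rho)^3}{8\,m_*(\rho)\abs{1-\zeta}^2}.
\]
Both bounds in \eqref{eq:alpha} follow from $1-\rho\ge h/2$.
\end{proof}

\subsection{Error bound for linear parametrizations}
The following estimate holds on the whole class. In particular, $A$ need not be normal and need not commute with $JJ^*$.

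\begin{theorem}[Upper bound for anchored schemes]\label{thm:upper}
Under the hypotheses of Theorem~\ref{thm:lower}, the symbol \eqref{eq:mstar} satisfies
\[
  E_\infty(m_*)\le2h+336\,\mcB .
\]
Consequently, $\inf_mE_\infty(m)\asymp h+\eta h\Lambda^{1/2+\phi/\pi}$ with absolute constants.
\end{theorem}
\begin{proof}
For $k\ge0$, define
\[
  w_k=\frac{\theta_*(t_{k+1})-\theta_*(t_k)}h,\qquad r_k=Jw_k-Au(t_k),\qquad d_k=\theta_{k+1}-\theta_*(t_{k+1}),
\]
and let $w,r,d$ be their generating series. By (ii), $\norm{r_k}\le h/2$, $\norm{w_0}\le1$ and $\norm{w_{k+1}-w_k}\le h$. The series of $hv_{k+1}$ is $hw+(1-\zeta)d$. The normal equations of \eqref{eq:scheme}, divided by $m_*$, become
\begin{equation}\label{eq:T}
  Td=-\frac h{m_*}J^*r-\eta^2h\,w,\qquad
  T(\zeta):=\eta^2(1-\zeta)I+\frac1{m_*}J^*\bigl((1-\zeta)I-\zeta hA\bigr)J .
\end{equation}
By (i) and Lemma~\ref{lem:positive}, every complex vector $x$ satisfies
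\begin{equation}\label{eq:coercive}
  \Re\ip{Tx}x\ge\eta^2\Re(1-\zeta)\norm x^2+\alpha\norm{Jx}^2 .
\end{equation}
So $T^{-1}$ is analytic on the unit disc, and $d$ converges there. Let $\norm\cdot_\rho$ be the root mean square over $\abs\zeta=\rho$. By Parseval's identity, the discounted error is at most $\sqrt h\,\norm{Jd}_\rho$. We treat the two terms in \eqref{eq:T} separately.

Taking $x=T^{-1}J^*y$ in \eqref{eq:coercive} gives $\norm{JT^{-1}J^*}\le1/\alpha$. By \eqref{eq:alpha} and $1-\rho^2\ge h$, the first term contributes at most $4\sqrt h\,\norm r_\rho\le2h$.

For a fixed real vector $y\in\Theta$, taking $x=T^{-1}y$ gives $\alpha\norm{JT^{-1}y}^2\le\Re\ip{T^{-1}y}y$. The right-hand side is harmonic in $\zeta$. Its mean over the circle is therefore $\ip{T(0)^{-1}y}y\le\norm y^2/\eta^2$. With \eqref{eq:alpha}, we obtain
\[
  \Bigl\lVert\frac{JT^{-1}y}{1-\zeta}\Bigr\rVert_\rho\le\frac{8\sqrt{m_*(\rho)}}{\eta\,h^{3/2}}\,\norm y .
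\]
With $w_{-1}=0$, we have $w=\sum_{j\ge0}\zeta^j(w_j-w_{j-1})/(1-\zeta)$ and $\sum_j\rho^j\norm{w_j-w_{j-1}}\le2$. By the triangle inequality, the second term contributes at most $16\eta\sqrt{m_*(\rho)}$. The claim follows from $m_*(\rho)\le h^\gamma(21\kappa)^{2-\gamma}$.
\end{proof}

\subsection{Nonlinear parametrizations of linear gradient flows}
For self-adjoint $A$, DFI has error $O(\eta\sqrt h)$ also for nonlinear parametrizations, pointwise in time and uniformly in the stiffness. Let $\norm x_A^2=\norm x^2-\ip{Ax}x$. The hypothesis on $w$ below is a Lipschitz, energy-norm variant of the approximability condition in \cite[Section~3.2]{FLLN}. Every problem in $\mcP(0,\Lambda)$ satisfies the hypotheses with $w(t,\theta)=\dot\theta_*(t)$.

\begin{proposition}[DFI for self-adjoint problems]\label{prop:nonlinear}
Let $F(u)=Au$ with $A=A^*\le0$ and $h\norm A\le1$. Let $u(0)=\Phi(\theta_0)$ and $\norm{\dot u(0)},\norm{\ddot u(0)}\le1$. Suppose that $\Phi\in C^2$ with $\norm{D^2\Phi(\theta)[v,v]}_A\le\norm v^2$. Suppose also that there is a map $w:[0,1]\times\Theta\to\Theta$, bounded by $1$ and $1$-Lipschitz in each argument, with
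\[
  \norm{J(\theta)w(t,\theta)-\dot u(t)}_A\le\norm{\Phi(\theta)-u(t)}_A .
\]
There is an absolute constant $K\ge1$ such that DFI with $\eta^2\ge Kh$ and $1-h\le\beta\le1$ satisfies
\[
  \max_{k\le N}\norm{\hat u_k-u(t_k)}\le C\eta\sqrt h .
\]
\end{proposition}
\begin{proof}
Let $\tilde u_k=u(0)+h\sum_{j<k}\dot u(t_j)$. For $\lambda\le0$, the left Riemann sum of $e^{\lambda t}$ differs from its integral by at most $h$. By the spectral theorem, $\tilde u_k-u(t_k)$ and $A(\tilde u_k-u(t_k))$ both have norm at most $h$.

Put $e_k=\hat u_k-\tilde u_k$, $w_k=w(t_k,\theta_k)$, $w_{-1}=w_0$, $y_k=v_k-w_{k-1}$ and $p_k=J_ky_{k+1}$. The hypotheses and Taylor's formula give
\begin{align*}
  e_{k+1}&=e_k+hp_k+hc_k, & \norm{c_k}_A&\le\norm{e_k}_A+2h+\tfrac h2\norm{v_{k+1}}^2,\\
  J_kv_{k+1}-A\hat u_k&=p_k-Ae_k+r_k, & \norm{r_k}&\le\norm{e_k}_A+3h,\\
  v_{k+1}-\beta v_k&=y_{k+1}-y_k+hb_k, & \norm{b_k}&\le3+2\norm{y_k}.
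\end{align*}
Let $\mu=\eta\sqrt h\ge\sqrt K\,h$. Testing the normal equations with $2hy_{k+1}$ yields
\[
  2h\norm{p_k}^2-2h\ip{Ae_k}{p_k}+\mu^2\norm{y_{k+1}}^2\le\mu^2\norm{y_k-hb_k}^2+2h\norm{r_k}\norm{p_k}.
\]
Since $h^2\norm{p_k}_A^2\le\frac32h\norm{p_k}^2$, Young's inequality gives
\[
  \norm{e_k+hp_k}_A^2+\mu^2\norm{y_{k+1}}^2
  \le\norm{e_k}_A^2+\mu^2\norm{y_k-hb_k}^2+2h\bigl(\norm{r_k}+\norm{e_k}\bigr)^2 .
\]
Set $Y_k^2=1+\norm{y_k}^2+\norm{e_k}_A^2/\mu^2$. The last inequality implies
\[
  1+\norm{y_{k+1}}^2+\norm{e_k+hp_k}_A^2/\mu^2\le(1+Ch)Y_k^2 .
\]
In particular, $\norm{c_k}_A/\mu\le CY_k+CK^{-1/2}Y_k^2$. By the triangle inequality,
\[
  Y_{k+1}\le\bigl(1+C_1h+C_1hK^{-1/2}Y_k\bigr)Y_k,
\]
where $C_1$ does not depend on $K$. Choose $K=2e^{4C_1}$. Since $Y_0^2\le2$, induction gives $Y_k^2\le2e^{4C_1t_k}\le K$ for $k\le N$. Hence $\norm{\hat u_k-u(t_k)}\le\sqrt K\mu+h$.
\end{proof}

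\section{Arbitrary sequences of regularized solves}
We now drop both the Euler structure and time invariance. For a problem in $\mcP(\phi,\Lambda)$, the solve at the state $x$ with anchor $y$ is
\[
  \mcS(x,y):=\arg\min_v\ \norm{Jv-AJx}^2+\eta^2\norm{v-y}^2=(J^*J+\eta^2I)^{-1}(J^*AJx+\eta^2y).
\]
Define
\[
  \mcK_0=\operatorname{span}\{\theta_0\},\qquad\mcK_{k+1}=\mcK_k+\{\mcS(x,y):x,y\in\mcK_k\}.
\]
An algorithm that starts from $\theta_0$, forms real linear combinations and makes $N$ solves has its outputs in $\mcK_N$. Its coefficients may depend on the problem in any way. This covers adaptive step sizes and anchors, explicit Runge--Kutta and multistep methods, and iterated regularization, all with a fixed $\eta$. It does not cover sketched solves, linear systems whose matrix contains $A$, or algorithms that carry additional vectors of $H$. In Theorems~\ref{thm:krylov} and~\ref{thm:faber} we do not assume $\Lambda\le N/20$.

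\subsection{A polynomial inequality in two variables}
On the mode $(\sigma,\lambda)$ we have $\mcS(x,y)=a\lambda x+(1-a)y$, where $a=\sigma^2/(\sigma^2+\eta^2)$. Every factor $\lambda$ thus comes with a factor $a$. On a direct sum of modes, each element of $\mcK_N$ has components $p(a_i,\lambda_i)\theta_{0,i}$ for some $p$ in
\[
  \Pi_N:=\Bigl\{\sum_{j=0}^Na^jp_j(\lambda):\ p_j\text{ is a real polynomial of degree at most }j\Bigr\}.
\]
The next lemma shows that a bounded $p\in\Pi_N$ behaves, at a small value of $a$, like a polynomial of degree $O(N\sqrt a)$ in $\lambda$. We use the weight $\varpi(\lambda)=\max(1,\abs\lambda)^2$, which reflects condition (ii).

\begin{lemma}[Effective degree]\label{lem:poly}
Let $R\ge1$, and suppose that $n:=(\Lambda/(2R))^{1/\nu}$ satisfies $3\le n\le N/2$. Put $a_0=n^2/N^2$. If $p\in\Pi_N$ and $\abs p\le\varpi$ on $[a_0,\frac12]\times\Lambda Z_\phi$, then
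\[
  \abs{p(a_0,\lambda)}\le CR^2\qquad\text{for all complex }\lambda\text{ with }\abs\lambda\le R .
\]
\end{lemma}
\begin{proof}
We begin with a weighted Bernstein--Walsh inequality. If a polynomial $P$ of degree at most $j$ satisfies $\abs P\le\varpi$ on $\Lambda Z_\phi$, we claim that
\begin{equation}\label{eq:BW}
  \abs{P(\lambda)}\le64R^2\Bigl(\frac{n+1}{n-1}\Bigr)^j,\qquad\abs\lambda\le R .
\end{equation}
Note that $-x/(1+x)\in Z_\phi$ whenever $\abs{\Arg x}\le\phi$. For $\Re\xi\ge0$, put $\lambda(\xi)=\Lambda\xi^\nu/(1-\xi^\nu)$. For nonzero imaginary $\xi$, the number $x=-\xi^\nu$ has argument $\pm\phi$. Therefore $\lambda(\xi)\in\Lambda Z_\phi$ and $\Lambda\abs{\xi+1/n}^\nu\ge\max(\abs{\lambda(\xi)},2R)$ on the imaginary axis. The function
\[
  P(\lambda(\xi))\Bigl(\frac{1-\xi}{1+\xi}\Bigr)^j\Lambda^{-2}(\xi+1/n)^{-2\nu}
\]
is bounded and analytic in the right half-plane, because the pole at $\xi=1$ cancels. Its modulus is at most $1$ on the boundary, and hence everywhere. If $\abs\lambda\le R$ and $\lambda\notin\Lambda Z_\phi$, then $\lambda/(\lambda+\Lambda)=\xi^\nu$ with $\Re\xi>0$ and $\abs\xi\le1/n$. Since $\Lambda^2(2/n)^{2\nu}\le64R^2$, we obtain \eqref{eq:BW}. For $\lambda\in\Lambda Z_\phi$ the claim is immediate.

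Next fix $\lambda\in\Lambda Z_\phi$, and map $[a_0,\frac12]$ affinely onto $[-1,1]$ with $a_0\mapsto1$. A point with $\abs a=4a_0$ goes to a point $y$ with $\abs{y-1}\le40a_0$. Thus $\abs{y\pm\sqrt{y^2-1}}\le e^{\sqrt{80a_0}}$. Bernstein's growth estimate for polynomials bounded on $[-1,1]$ gives $\abs{p(a,\lambda)}\le e^{9n}\varpi(\lambda)$. By Cauchy's estimate,
\[
  a_0^j\abs{p_j(\lambda)}\le e^{9n}4^{-j}\varpi(\lambda),\qquad\lambda\in\Lambda Z_\phi .
\]
Split $p(a_0,\cdot)=\sum_ja_0^jp_j$ after the index $j_0=\lceil13n\rceil$, for which $e^{9n}2^{-j_0}\le1$. On $\Lambda Z_\phi$ the tail is at most $\varpi$, and so the head is at most $2\varpi$. Now use $(n+1)/(n-1)\le\min(2,e^{3/n})$. On $\abs\lambda\le R$, inequality \eqref{eq:BW} bounds the head by $128e^{42}R^2$. Applied term by term, it bounds the tail by $64R^2e^{9n}\sum_{j>j_0}2^{-j}\le64R^2$.
\end{proof}

\subsection{Lower bound}
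\begin{theorem}[Lower bound for $N$ solves]\label{thm:krylov}
There is an absolute constant $\Lambda_0$ with the following property. Let $0<\eta\le1$, $0\le\phi\le\pi/2$, $\Lambda\ge\Lambda_0$ and $N\ge\Lambda^{1/\nu}$. Then some problem in $\mcP(\phi,\Lambda)$ satisfies
\[
  \norm{Jx-u(t)}\ge c\,\frac{\eta\,\Lambda^{1/\nu}}N\qquad\text{for all }x\in\mcK_N\text{ and all }t\ge\tfrac12 .
\]
\end{theorem}
\begin{proof}
For a function $f$ of $\lambda$, let $\Delta f=f(0)-3f(-1)+3f(-2)-f(-3)$. Then $\abs{\Delta f}\le\max_{[-3,0]}\abs{f'''}$. In the setting of Lemma~\ref{lem:poly} with $R\ge6$, Cauchy's estimate gives $\abs{\Delta p(a_0,\cdot)}\le C/R$. Fix an absolute $R\ge6$ for which this is at most $0.03$, and put $\Lambda_0=18R$. Then $3\le n\le N/2$. With $S=[a_0,\frac12]\times\Lambda Z_\phi$, we have
\[
  \abs{\Delta p(a_0,\cdot)}\le0.03\max_S\abs p/\varpi,\qquad p\in\Pi_N .
\]
Consider the functionals $p\mapsto\Re(c\,p(a,\lambda))/\varpi(\lambda)$ with $c\in\C$, $\abs c\le0.03$ and $(a,\lambda)\in S$. Their convex hull in the dual of $\Pi_N$ is compact, and its support function is the right-hand side above. By the separation theorem, this hull contains $p\mapsto\Delta p(a_0,\cdot)$.

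Subtract such a convex combination from the four-point formula for $\Delta$. We obtain finitely many points $(a_i,\lambda_i)\in S$ and numbers $c_i\in\C$, with $\sum_i\abs{c_i}\le25.03$, such that
\[
  \Re\sum_i\frac{c_i\,p(a_i,\lambda_i)}{\varpi(\lambda_i)}=0\quad(p\in\Pi_N),
  \qquad
  \Re\sum_i\frac{c_i\,e^{t\lambda_i}}{\varpi(\lambda_i)}\ge(1-e^{-t})^3-0.03\ge0.03\quad(t\ge\tfrac12).
\]
Take the direct sum of the modes $(\sigma_i,\lambda_i)$ with
\[
  \sigma_i=\eta\sqrt{\frac{a_i}{1-a_i}}\in\Bigl[\frac{\eta n}N,\eta\Bigr],
  \qquad\theta_{0,i}=\frac{\sqrt{\abs{c_i}/26}}{\varpi(\lambda_i)} .
\]
It belongs to $\mcP(\phi,\Lambda)$, with $\theta_{*,i}(t)=e^{t\lambda_i}\theta_{0,i}$. Let $x\in\mcK_N$ correspond to $p\in\Pi_N$. By the Cauchy--Schwarz inequality,
\[
  0.03\le\sum_i\frac{\abs{c_i}}{\varpi(\lambda_i)}\,\abs{e^{t\lambda_i}-p(a_i,\lambda_i)}\le26\,\norm{x-\theta_*(t)} .
\]
The claim follows from $\sigma_i\ge\eta n/N$ and $n\ge\Lambda^{1/\nu}/(2R)$.
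\end{proof}

\subsection{Upper bound}
We use the following result of Beckermann \cite{Beckermann}. Let $\Omega\subset\C$ be compact and convex with more than one point. If $\Omega$ contains the numerical range of a matrix $B$, then the Faber polynomials of $\Omega$ satisfy $\norm{F_j(B)}\le2$. Let $g_\Omega$ be the Green function of the exterior of $\Omega$ with pole at infinity. For any $\delta>0$, the $j$th Faber coefficient of an entire function $f$ is bounded by $e^{-j\delta}\max_{g_\Omega=\delta}\abs f$. Hence its Faber sum $f_n$ of degree $n$ satisfies
\begin{equation}\label{eq:faber}
  \norm{f(B)-f_n(B)}\le\frac2\delta\,e^{-n\delta}\max_{g_\Omega=\delta}\abs f .
\end{equation}

\begin{theorem}[Upper bound for $N$ solves]\label{thm:faber}
Let $N\ge3$ and $N\ge8\Lambda^{1/\nu}\log N$. There is an algorithm with at most $N$ solves and with coefficients independent of the problem whose outputs $x(t)\in\mcK_N$ satisfy
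\[
  \max_{0\le t\le1}\norm{Jx(t)-u(t)}\le C\,\frac{1+\eta\,\Lambda^{1/\nu}\log N}N
\]
for every problem in $\mcP(\phi,\Lambda)$.
\end{theorem}
\begin{proof}
Let $n=\lceil6\Lambda^{1/\nu}\log N\rceil$ and $M=\lfloor N/(n+1)\rfloor\ge N/(16\Lambda^{1/\nu}\log N)$. We first use $M$ solves to emulate a regularization of size $\eta/M$. For $a=\sin^2\vartheta$, put
\[
  r(a)=\frac{\sin^2(M\vartheta)}{M^2\tan^2\vartheta},\qquad s(a)=\frac{1-r(a)}a .
\]
These are polynomials in $a$ of degrees $M$ and $M-1$. We have $s>0$ on $[0,1)$, with $s(0)=(M^2+2)/3$. Let $\mathsf a=(J^*J+\eta^2I)^{-1}J^*J=I-\mcS(0,\cdot)$, and define
\[
  B=s(\mathsf a)\,\mcS(\cdot,0)=(J^*J+\Gamma)^{-1}J^*AJ,
  \qquad\Gamma:=s(\mathsf a)^{-1}(J^*J+\eta^2I)-J^*J .
\]
One application of $B$ takes $M$ solves. At the singular value $\sigma=\eta\tan\vartheta$, the symmetric operator $\Gamma$ has the eigenvalue
\[
  \frac{\sigma^2r}{1-r}=\frac{\eta^2}{M^2}\Bigl(\frac1{\sin^2(M\vartheta)}-\frac1{M^2\tan^2\vartheta}\Bigr)^{-1}\in\Bigl[0,\frac{3\eta^2}{M^2}\Bigr],
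\]
interpreted by continuity where necessary. Here we used $\tan\vartheta\ge\vartheta$ and $\sin^{-2}y-y^{-2}\ge\frac13$.

Equip $\Theta$ with the norm $\norm x_\Gamma^2=\norm{Jx}^2+\ip{\Gamma x}x$. Then $\ip{Bx}y_\Gamma=\ip{AJx}{Jy}$. So the numerical range of $B$ lies in $\Lambda Z_\phi$, and $\norm{B\theta_0}_\Gamma\le\norm{\dot u(0)}\le1$. The difference $d=e^{tB}\theta_0-\theta_*(t)$ satisfies $(J^*J+\Gamma)\dot d=J^*AJd-\Gamma\dot\theta_*$. Testing with $d$ gives
\begin{equation}\label{eq:emulate}
  \norm{Jd(t)}\le\norm{d(t)}_\Gamma\le t\norm\Gamma^{1/2}\le\sqrt3\,\eta/M,\qquad0\le t\le1 .
\end{equation}

It remains to approximate $e^{tB}\theta_0=\theta_0+f(B)B\theta_0$, where $f(\lambda)=\int_0^te^{t'\lambda}dt'$. Let $g$ be the Green function for $Z_\phi$. Since $Z_\phi$ lies in the unit disc, $g(z)\ge\log\abs z$. The maximum principle on $\{\abs z<3,\ \abs{\Arg z}<\nu\pi/2\}$ then gives $g(z)\ge\frac13\Re z^{1/\nu}$ there. For $\Re z>0$, the concavity of $\log\cos$ gives $\Re z^{1/\nu}\ge(\Re z)^{1/\nu}$. With $\delta=\frac13\Lambda^{-1/\nu}$, it follows that $g(z)=\delta$ implies $\Re(\Lambda z)\le1$, and hence $\abs{f(\Lambda z)}\le e$.

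Apply \eqref{eq:faber} with $\Omega=\Lambda Z_\phi$. Since $e^{-n\delta}\le N^{-2}$ and $1/\delta\le3N$, we get $\norm{f(B)-f_n(B)}_\Gamma\le6e/N$. The polynomial $f_n$ is real, by symmetry. The output $x(t)=\theta_0+f_n(B)B\theta_0$ uses the same vectors $B\theta_0,\dots,B^{n+1}\theta_0$ for every $t$, at a cost of $M(n+1)\le N$ solves. Together with \eqref{eq:emulate}, this proves the theorem.
\end{proof}

\subsection{Interpretation and discussion of the bounds}
Fix $\phi$, take $h\Lambda=1/20$, and let $h\to0$. Table~\ref{tab} lists the largest order of $\eta$ for which the worst-case error on $\mcP(\phi,\Lambda)$ is $O(h)$. The first three rows refer to $E_\infty$ and follow from Lemma~\ref{lem:slow}, Corollary~\ref{cor:dfi} and Theorems~\ref{thm:lower} and~\ref{thm:upper}. The last row refers to the integrated error on $[0,1]$ and follows from Theorems~\ref{thm:upper}, \ref{thm:krylov} and~\ref{thm:faber}.

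\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
 & $\phi=0$ & $0<\phi<\pi/2$ & $\phi=\pi/2$\\
\midrule
Tikhonov regularization & $h$ & $h$ & $h$\\
DFI with the best $\beta\in[0,1]$ & $h^{1/2}$ & $h$ & $h$\\
Best time-invariant anchor & $h^{1/2}$ & $h^{1/2+\phi/\pi}$ & $h$\\
Best algorithm with $1/h$ solves & $h^{1/2}$ & $h^{\pi/(2\pi-2\phi)}$, up to $\log(1/h)$ & $h$\\
\bottomrule
\end{tabular}
\caption{Largest regularization compatible with first-order accuracy at $h\Lambda=1/20$.}
\label{tab}
\end{table}

For $0<\phi<\pi/2$ the last two rows differ by a power of $h$, because $(1+\gamma)(1-\gamma/2)>1$. In this range, changing only the anchor gives a real gain but not the best one. The restriction on $\eta$ comes entirely from stiffness. For $\Lambda=O(1)$ and linear parametrizations, Theorem~\ref{thm:upper} gives first-order accuracy even with $\eta=1$. As usual for bounds that are uniform in the stiffness, the worst problem depends on $h$.

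\section{Conclusions}
On stiff linear problems, the regularization that inertia can gain is governed by the angle of the numerical range. Near the explicit stability limit, the scaling $\eta\asymp h^{1/2}$ of \cite{RP} is attainable for self-adjoint problems, and no use of the same solves in parameter space improves its order. For every positive angle, DFI with that scaling is unstable. A longer memory recovers part of the gain, which vanishes at the angle $\pi/2$.

We do not know whether the logarithms in Theorems~\ref{thm:lower} and~\ref{thm:faber} are necessary. It also remains open which nonlinear parametrizations admit the bound of Theorem~\ref{thm:upper} when $\phi>0$.

\end{document}
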